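# Fast Near-A-Optimal Measurement Design for Network Tomography with More Paths than Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each probing path carries rank-one Fisher information. He et al. showed that if there are exactly as many paths as links, the trace of the inverse Fisher information matrix has the form $\sum_y A_y/\phi_y$, so one matrix inversion gives the A-optimal probe allocation. We remove the restriction on the number of paths, at the price of a factor $1+\epsilon$. For $n$ paths that identify $d$ links, at a given parameter value, a randomized algorithm finds coefficients $A_y$ such that $\sum_y A_y/\phi_y$ bounds the trace and the allocation $\phi_y\propto\sqrt{A_y}$ is within $1+\epsilon$ of optimal. It uses $(nd+d^\omega)\,\mathrm{poly}(\log n,1/\epsilon)$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. For dense input, the earlier bounds known to us require order $nd^2$ operations or polynomially many inversions. We also show that, in general rank-one models, probing only the best $d$ paths can lose a factor $\Omega(\sqrt d)$.

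## I. Problem Formulation

### A. Network Model

A network has $d=|L|\ge2$ links, whose behavior is described by parameters $\theta=(\theta_l)_{l\in L}$. There are $n=|P|\ge d$ candidate paths. Path $p_y$ has link incidence vector $a_y\in\{0,1\}^d$, and these vectors form the rows of the measurement matrix. Each probe is sent on $p_y$ with probability $\phi_y$.

### B. Stochastic Link Metric Tomography

The Fisher information matrix (FIM) of one probe is $I(\theta;\phi)=\sum_y\phi_yI^{(y)}(\theta)$. As in [1], we design for a given value of $\theta$, in practice an estimate, and drop $\theta$ from the notation.

Condition (14) of [1] makes the $2\times2$ principal minors of each $I^{(y)}$ vanish. For a positive semidefinite matrix this means rank at most one, so we assume
$$I^{(y)}=v_yv_y^T,\qquad y=1,\dots,n. \tag{1}$$
The input is the $n\times d$ matrix $V$ with rows $v_y^T$. We assume that it has rank $d$, so that the FIM can be made invertible.

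### C. Main Problem: A-Optimal Design with Redundant Paths

Given link weights $w_l>0$, put $C=\mathrm{diag}(\sqrt{w_l})$ and
$$F(\phi)=\sum_l w_l\,I^{-1}_{l,l}(\phi)=\mathrm{Tr}\big(C^TI^{-1}(\phi)C\big),\qquad F^*=\inf_\phi F(\phi),$$
where $F=\infty$ if the FIM is singular. Unit weights give the A-criterion.

Theorem 7 and Corollary 8 of [1] state that, when $n=d$,
$$F(\phi)=\sum_y\frac{A_y}{\phi_y},\qquad\text{which is minimized by}\quad \phi_y=\frac{\sqrt{A_y}}{\sum_j\sqrt{A_j}}. \tag{2}$$
The coefficients are read off from $V^{-1}$. For $n>d$, the notes derive a rational expression for $F$ and leave open whether it helps to optimize $\phi$. Their published version [2] selects a subset of paths heuristically and allocates probes within it.

Our main result, Theorem 8, extends (2) to every $n\ge d$ under assumption (1). The identity becomes an upper bound whose minimum is at most $(1+\epsilon)F^*$. Up to factors polynomial in $\log n$ and $1/\epsilon$, its coefficients cost as much as reading $V$ and inverting one $d\times d$ matrix.

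We count real arithmetic operations, square roots and random draws at unit cost. Here $\omega\in[2,3]$ is any constant such that two $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. The symbol $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any prescribed constant $c$.

### D. Examples

Two more direct extensions of (2) fail. The first is to keep the identity.

**Proposition 1.** *If $n>d$ and every $v_y\ne0$, no constants $A_y$ satisfy the identity in (2) for all positive $\phi$.*

*Proof.* Both sides are homogeneous of degree $-1$, so the identity would hold for all positive vectors $\phi$. Choose a path $y$ whose removal leaves rank $d$. Then $F$ stays bounded as $\phi_y\to0$, which forces $A_y=0$. This contradicts $\partial F/\partial\phi_y=-\|v_y^TI^{-1}C\|^2<0$. ∎

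The second is to apply (2) to a basis of paths. Some basis is always within a factor $d$ of $F^*$ [3]; see also [4] for related support restrictions. However, a polynomial loss can be unavoidable.

**Proposition 2.** *There is $c>0$ such that, for every large $d$, some $V\in\mathbb R^{2d\times d}$ has the following property. With unit weights, every design supported on $d$ paths satisfies $F(\phi)\ge c\sqrt d\,F^*$.*

*Proof.* Let $V$ have independent standard normal entries. Since $\mathbb E\,\mathrm{Tr}(V^TV)^{-1}=d/(d-1)\le2$, uniform probing gives $F^*\le8d$ with probability at least $1/2$.

Fix a set $S$ of $d$ rows. By (2), the best value on $S$ is $(\sum_i\|V_S^{-1}e_i\|)^2$. Szarek [5] proved that there are absolute constants $c_1,c_2,c_3>0$ such that, for $j\le d/2$, the $j$ smallest singular values of $V_S$ are at most $c_3j/\sqrt d$ except with probability $c_1e^{-c_2j^2}$. Take $j=\lceil\sqrt{2d/c_2}\rceil$, and let $\Pi_S$ project onto the span of the corresponding left singular vectors. Outside the exceptional event,
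$$\|V_S^{-1}e_i\|\ge\frac{\sqrt d}{c_3j}\,\|\Pi_Se_i\|.$$

The range of $\Pi_S$ is distributed as the column space of a $d\times j$ standard normal matrix $\Xi$. In that representation $\|\Pi_Se_i\|\ge\|e_i^T\Xi\|/\|\Xi\|_{\rm op}$. By Gaussian concentration, $\|\Xi\|_{\rm op}\le4\sqrt d$ except with probability $e^{-2d}$. The function $\sum_i\|e_i^T\Xi\|$ is $\sqrt d$-Lipschitz and has mean at least $d\sqrt{2j/\pi}$. For large $d$, it is therefore at least $d\sqrt j/2$ except with probability $e^{-2d}$.

Hence $\sum_i\|V_S^{-1}e_i\|\ge d/(8c_3\sqrt j)$ except with probability $(c_1+2)e^{-2d}$. There are at most $4^d$ sets $S$. With probability tending to one, all of them have value $\Omega(d^2/j)=\Omega(d^{3/2})$. ∎

*Remark:* This instance is the model $x\sim N(v_y^T\theta,1)$, which satisfies (1). We do not claim that it arises from loss or jitter tomography.

## II. Preliminary

### A. Background on Computing A-Optimal Designs

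The design problem is a second-order cone program, by the theory of Elfving [6] as developed by Sagnol [7]. It has $nd$ variables and $d^2$ equality constraints. The main algorithms for it are the following.

- Frank–Wolfe methods [8] cost $O(nd)$ per iteration on dense data, and their iteration bounds are at least linear in $d$.
- Multiplicative algorithms [9] form and invert the FIM in every iteration.
- Width reduction for grouped least squares [10] needs $\tilde O(n^{1/3})$ weighted least-squares solves, each of which is here an FIM inversion. Related bounds that also depend on the rank appear in [11].

For $n=\Theta(d)$, the first and third methods give $\tilde O(d^3)$ and $\tilde O(d^{\omega+1/3})$, whereas we obtain $\tilde O(d^\omega)$. For large $n$ we replace $nd^2$ by $nd$.

When only one parameter is of interest, the problem is a linear program, for which fast high-accuracy algorithms exist [12], [13]. Our contribution is to treat all $d$ coupled parameters within the above time bound.

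Several ingredients below are known. The basic iteration is of perceptron type, whose sublinear implementation goes back to [14]. Coordinate-wise sketching is used in [15]. Multiscale maintenance of matrix–vector products, with the randomness of the data structure hidden from the iterates, is used in [12] and [16]; the latter controls the total movement of its iterates. Recursion with lookahead is familiar from [17]. The step we believe to be new is to shrink the net movement of every block of $B$ iterations to $O(\sqrt B)$ without losing guaranteed progress (Lemma 6).

### B. Separable Bounds on the Trace

Call $X\in\mathbb R^{n\times d}$, with rows $x_y$, a *representation* if $V^TX=C$. Its *cost* is $\sum_y\|x_y\|$. Let $\rho$ be the minimum cost. The next lemma is classical [6], [7].

**Lemma 3.**

*(a) If $X$ is a representation and $\phi_y>0$ whenever $x_y\neq0$, then $F(\phi)\le\sum_{y:x_y\ne0}\|x_y\|^2/\phi_y$. Equality holds when $n=d$.*

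*(b) $F^*=\rho^2$.*

*(c) Every $Q\in\mathbb R^{d\times d}$ satisfies $\langle C,Q\rangle\le\rho\max_y\|v_y^TQ\|$.*

*Proof.* Every representation satisfies $\langle C,Q\rangle=\sum_y\langle x_y,v_y^TQ\rangle$, which gives (c).

For (a), the vectors $v_y$ with $x_y\ne0$ span $\mathbb R^d$, so $I(\phi)$ is invertible. Take $Q=I^{-1}(\phi)C$. Then $F(\phi)=\langle C,Q\rangle=\sum_y\phi_y\|v_y^TQ\|^2$, and Cauchy–Schwarz gives the inequality. The rows $\phi_yv_y^TQ$ form a representation that attains equality, and when $n=d$ there is no other representation.

The cost of this last representation is at most $\sqrt{F(\phi)}$, so $\rho^2\le F^*$. Taking $\phi_y\propto\|x_y\|$ in (a) gives $F^*\le\rho^2$. ∎

### C. Random Sketches

We use four standard facts. In the first three, $Z$, $a$ and $x$ are fixed, and $c_0,c$ are absolute constants.

**(S1)** If $G$ has $k$ columns and independent $N(0,1/k)$ entries, and $0<\eta<1$, then $\|ZG\|_F$ is within a factor $1+\eta$ of $\|Z\|_F$, except with probability $2e^{-c\eta^2k}$.

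**(S2)** If $S$ has $r$ rows and independent $N(0,1/r)$ entries, and $2\le p\le r$, then except with probability $e^{-p}$,
$$\|a^TS^TSZ-a^TZ\|\le c_0\sqrt{p/r}\,\|a\|\,\|Z\|_F .$$
Indeed, entry $j$ of the error is an average of $r$ independent centered subexponential variables. Its $L^p$ norm is $O(\sqrt{p/r}\,\|a\|\|Ze_j\|)$ by Bernstein's inequality. Minkowski's inequality in $L^{p/2}$ and Markov's inequality finish the argument.

**(S3)** CountSketch [18] is a random matrix $\Pi$ with $O(hp)$ rows and $O(p)$ nonzeros per column. From $\Pi x$, with $x\in\mathbb R^n$, one estimates all coordinates of $x$ in $O(np)$ operations. Each estimate has error at most $3\|x\|/\sqrt h$, except with probability $e^{-p}$.

**(S4)** The leverage scores of an $n\times d$ matrix can be overestimated within a factor $2$, w.h.p., in $\tilde O(nd+d^\omega)$ operations [19].

### D. Preconditioning

We need a coarse D-optimal design. Such designs are known to be fast to compute [20]. We include a proof of the form we use.

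**Lemma 4.** *W.h.p., in $\tilde O(nd+d^\omega)$ operations, one can find $b\in\mathbb R^n_{\ge0}$ with $O(d\log^2n)$ nonzero entries such that $M=\sum_yb_yv_yv_y^T$ satisfies*
$$v_y^TM^{-1}v_y\le1\ \ \forall y,\qquad V^TV\preceq\tfrac nd M,\qquad D:=\textstyle\sum_yb_y=O(d\log n).$$
*One also obtains $M^{-1}$ and a $d\times d$ matrix $R$ with $R^TR=M^{-1}$.*

*Proof.* Start with $g_y=d/n$ and write $I(g)=\sum_yg_yv_yv_y^T$. Perform $\lceil\log_2(n/d)\rceil$ rounds. In each round, use (S4) to overestimate $g_yv_y^TI(g)^{-1}v_y$, and double every $g_y$ that is smaller than its estimate. The estimates sum to at most $2d$, so at the end $\sum_yg_y=O(d\log n)$.

Suppose $v_y^TI(g)^{-1}v_y>1$ at the end. Since $I(g)$ only increases, the same inequality held in every round. Thus $g_y$ was always doubled and $g_y\ge1$. But then $v_y^TI(g)^{-1}v_y\le1/g_y\le1$, a contradiction.

Now draw $r=O(\|g\|_1\log n)$ independent paths with probabilities proportional to $g$. For each draw, add $2\|g\|_1/r$ to the corresponding entry of $b$. The matrix Chernoff bound [21] gives, w.h.p., $M\succeq I(g)\succeq\frac dnV^TV$. Forming $M$, its Cholesky factor and the inverses costs $\tilde O(d^\omega)$. ∎

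For $Z,Z'\in\mathbb R^{d\times d}$ define
$$\langle Z,Z'\rangle_M=\mathrm{Tr}(Z^TM^{-1}Z'),\qquad\|Z\|_M=\|RZ\|_F,\qquad s_y(Z)=v_y^TM^{-1}Z .$$
We call the row vector $s_y(Z)$ the *score* of path $y$. Lemma 4 gives, for every row vector $u$,
$$\|v_yu\|_M\le\|u\|,\qquad\sum_y\|s_y(Z)\|^2\le\frac nd\|Z\|_M^2 . \tag{3}$$
Moreover $\sum_yb_y\|s_y(Z)\|^2=\|Z\|_M^2$, so
$$Z=\sum_yb_yv_ys_y(Z),\qquad\sum_yb_y\|s_y(Z)\|\le\sqrt D\,\|Z\|_M . \tag{4}$$
Applying (3) to an optimal representation and (4) to $Z=C$ yields
$$\|C\|_M\le\rho\le\sqrt D\,\|C\|_M. \tag{5}$$

## III. Recursive Construction of a Representation

Fix a guess $\tau\ge\|C\|_M$ for $\rho$, and put $\bar C=C/\tau$. We repeatedly add terms $\bar C-v_yu$, with $\|u\|\le1$, to a residual matrix. Choosing $y$ with a nearly maximal score keeps the residual small. After $\tilde O(d)$ steps it can be absorbed by (4). The difficulty is to perform these steps without forming the residual or recomputing all the scores.

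### A. The Procedure

*1) Parameters:* Let $0<\epsilon\le1$, $\eta=\epsilon/24$ and $\kappa=1+\eta$. Let $T=2^H$ be the least power of two with $T\ge64D/\eta^2$. Put
$$\gamma=\frac1{2H},\qquad p=\Theta(\log(n/\epsilon)),\qquad k=\Theta(p/\eta^2),\qquad q=\Theta(p/\gamma^2),$$
with sufficiently large constants.

Arrange the steps $1,\dots,T$ in a complete binary tree, and identify each node with its block $J$ of steps. A node with $|J|=B$ receives four independent Gaussian matrices: $G_J,G_J'$ of size $d\times k$, scaled as in (S1), and $S_J,S_J'$ of size $qB\times d$, scaled as in (S2). Write $\Psi_J=S_JR$ and $\Psi_J'=S_J'R$.

*2) Moves:* A *move* on $J$ consists of a mass $m>0$, and a path $y_t$ and a row vector $u_t$ for each $t\in J$. Its displacement is
$$\Delta=m\bar C-\sum_{t\in J}v_{y_t}u_t .$$
Joining moves on adjacent blocks adds their masses and displacements. Scaling a move by $\beta$ multiplies $m$, every $u_t$, and hence $\Delta$, by $\beta$.

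*3) Recursion:* The procedure $\mathrm{Move}(J,Y,e)$ takes a $d\times d$ matrix $Y$ and a vector $e\in\mathbb R^n$. Here $v_y^TY$ approximates the current score of $y$, and $e_y$ approximates its norm. We first describe the procedure without regard to cost.

If $J$ is a leaf, let $y$ be the first index maximizing $e_y$. Return the move with this path and
$$m=1,\qquad u=\frac{v_y^TY}{\nu},\qquad\text{where }\ \nu=1+\kappa\|v_y^TYG_J\|.$$

If $J$ has size $B$ and children $J_1,J_2$, do the following.

1. Call $\mathrm{Move}(J_1,Y,e)$, and let $\Delta_1$ be its displacement.
2. Set $Y'=Y+\Psi_J^T\Psi_J\Delta_1$ and $\Lambda=\{y:\|v_y^T(Y'-Y)G_J\|>\gamma\}$. Set $e_y'=\|v_y^TY'G_J\|$ for $y\in\Lambda$, and $e'_y=e_y$ otherwise.
3. Call $\mathrm{Move}(J_2,Y',e')$, and let $\Delta_2$ be its displacement.
4. Put $\Delta^\circ=\Delta_1+\Delta_2$ and $\xi=\|\Psi_J'\Delta^\circ G_J'\|_F$. Join the two moves, scale the result by $\beta=\min\{1,2\sqrt B/\xi\}$, and return it. If $\xi=0$, take $\beta=1$.

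The root is called with $Y=0$ and $e=0$. For the analysis, we also attach a *residual* $Z$ to each call. It is $0$ at the root. If a call has residual $Z$, its children have residuals $Z$ and $Z+\Delta_1$.

### B. Analysis

*1) Accuracy of the Sketches:* Reveal each Gaussian matrix when the procedure first uses it. It is then independent of everything it is applied to. By (S1), (S2) and a union bound over $O(nT)$ events, the following hold w.h.p. at every node.

- **(E1)** At a leaf, $G_J$ preserves the norm of $v_y^TY$ within a factor $\kappa$. At an internal node, it does so for $v_y^TY'$, $v_y^T(Y'-Y)$ and $s_y(\Delta_1)$, for all $y$.
- **(E2)** For all $y$, $\ \|v_y^T(Y'-Y)-s_y(\Delta_1)\|\le\gamma\|\Delta_1\|_M/(16\sqrt B)$.
- **(E3)** $\xi$ is within a factor $2$ of $\|\Delta^\circ\|_M$.

For (E2), apply (S2) to the vector $Rv_y$, whose norm is at most $1$, and the matrix $R\Delta_1$. For (E3), apply (S1) on both sides of $R\Delta^\circ$. We assume (E1)–(E3) for the rest of this subsection.

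**Lemma 5.** *Consider any call, with $|J|=B$, inputs $Y,e$ and residual $Z$.*

*(a) The returned move satisfies $\sum_t\|u_t\|\le m$ and $\|\Delta\|_M\le4\sqrt B$. If the call uses $\beta<1$, then also $\|\Delta\|_M\ge\sqrt B$.*

*(b) For every $y$, with $z_y=\|v_y^TY\|$,*
$$\|v_y^TY-s_y(Z)\|\le1,\qquad(z_y-1)/\kappa\le e_y\le\kappa(z_y+1).$$

*Proof.* (a) At a leaf, (E1) gives $\|u\|\le1$. Then $\|\Delta\|_M\le2$, by (3) and $\|\bar C\|_M\le1$. Joining and scaling preserve the inequality $\sum_t\|u_t\|\le m$.

At an internal node with $\beta=1$, (E3) gives $\|\Delta\|_M\le2\xi\le4\sqrt B$. If $\beta<1$, then $\|\Delta\|_M=2\sqrt B\,\|\Delta^\circ\|_M/\xi$, which lies in $[\sqrt B,4\sqrt B]$.

(b) On the way from the root to $J$, the objects $Y$, $Z$ and $e$ change only on passing to a right child. This happens at most $H$ times. By (E2) and part (a), each passage adds at most $\gamma/4$ to $\|v_y^TY-s_y(Z)\|$. This proves the first inequality.

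Let $\hat Y$ be the value of $Y'$ at the last passage with $y\in\Lambda$, or $\hat Y=0$ if there is none. Then $e_y$ is within a factor $\kappa$ of $\|v_y^T\hat Y\|$. By (E1), each later passage changes $v_y^TY$ by at most $\kappa\gamma$. The total change is at most $H\kappa\gamma\le1$. ∎

*2) Progress:* Define the *progress* of a move at residual $Z$ by
$$\Phi=15m-\big(\|Z+\Delta\|_M^2-\|Z\|_M^2\big).$$

**Lemma 6.** *If $\tau\ge\kappa^4\rho$, every call on a block of size $B$ returns a move with $\Phi\ge B$.*

*Proof.* Consider first a leaf. Let $\sigma=\max_j\|s_j(Z)\|$, and let $y$ be the chosen path. Since $y$ maximizes $e$, Lemma 5(b) gives $\kappa(z_y+1)\ge(\sigma-2)/\kappa$. Hence $z_y\ge\sigma/\kappa^2-3$. By (E1), $\nu\le1+\kappa^2z_y$. Using Lemma 5(b) again and $\|u\|\le1$,
$$\langle s_y(Z),u\rangle\ \ge\ \frac{z_y^2}{1+\kappa^2z_y}-1\ \ge\ \frac{z_y}{\kappa^2}-2\ \ge\ \frac{\sigma}{\kappa^4}-5 .$$
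Lemma 3(c) with $Q=M^{-1}Z$ gives $\langle Z,\bar C\rangle_M\le\rho\sigma/\tau\le\sigma/\kappa^4$. Therefore
$$\langle Z,\Delta\rangle_M=\langle Z,\bar C\rangle_M-\langle s_y(Z),u\rangle\le5 .$$
As $\|\Delta\|_M\le2$, we obtain $\Phi\ge15-10-4=1$.

At an internal node, the progress of the two children adds. By induction, the joined move has progress $\Phi^\circ\ge B$. Expanding the square shows that the scaled move has progress
$$\Phi=\beta\Phi^\circ+\beta(1-\beta)\|\Delta^\circ\|_M^2=\beta\Phi^\circ+\frac{1-\beta}{\beta}\|\Delta\|_M^2 .$$
If $\beta=1$, we are done. Otherwise Lemma 5(a) gives $\|\Delta\|_M^2\ge B$, so $\Phi\ge\beta B+(1-\beta)B=B$. ∎

*Remark:* Without scaling, $B$ steps could move the residual by order $B$, and (E2) would require sketches with order $B^2$ rows. Scaling reduces this to $\tilde O(B)$ rows. The mass it discards is paid for by the second term in $\Phi$.

### C. Implementation

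**Lemma 7.** *For every $\tau\ge\|C\|_M$, the move returned at the root can be computed, w.h.p., in $\tilde O(nd+d^\omega)$ operations.*

*Proof.* Note that $T=\tilde O(d)$ and $H,k,q,1/\gamma=\tilde O(1)$. All the matrices $S_J,S_J'$ together have $\tilde O(d)$ rows. One product with $R$ therefore gives every $\Psi_J,\Psi_J'$ in $\tilde O(d^\omega)$ operations.

*Step 1: Representing the matrices.* Let $\Gamma_J$ be the horizontal concatenation of all matrices $G,G'$ in the subtree of $J$. It has $O(kB)$ columns. A call receives only $Y\Gamma_J$, $\bar C\Gamma_J$ and $e$.

Let $V_J$ and $U_J$ be the $B\times d$ matrices with rows $v_{y_t}^T$ and $u_t$. The call returns $m$, the paths $y_t$, and two $B\times d$ matrices $E,E^C$ such that
$$U_J=EY+E^C\bar C,\qquad\text{and hence}\quad\Delta=m\bar C-V_J^T(EY+E^C\bar C). \tag{6}$$
At a leaf, $E=v_y^T/\nu$ and $E^C=0$.

At an internal node, write $\Psi=\Psi_J$, and use subscripts $1,2$ for the output of the children. From (6) for the left child, compute $\Delta_1\Gamma_J$, and then
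$$Y'\Gamma_J=Y\Gamma_J+\Psi^T\big(\Psi(\Delta_1\Gamma_J)\big).$$
This includes the matrix input of the right child.

The right child returns $U_2=E_2Y'+E_2^C\bar C$. With $K=(E_2\Psi^T)(\Psi V_1^T)$, substituting for $Y'$ gives
$$U_2=(E_2-KE_1)\,Y+\big(E_2^C+m_1(E_2\Psi^T)\Psi-KE_1^C\big)\,\bar C .$$
Stacking these coefficients under $E_1,E_1^C$ gives (6) for the joined move. From it we compute $\Delta^\circ G_J'$, then $\xi$ and $\beta$, and finally scale the coefficients.

Each product above has one dimension equal to $d$ and two dimensions $\tilde O(B)$, so it costs $\tilde O((d+B)B^{\omega-1})$. A level has $T/B$ nodes. The total over all levels is $\tilde O(d^\omega)$. At the root $Y=0$, so $U_J=E^C\bar C$ and $\Delta$ can be formed explicitly within the same bound.

*Step 2: Finding $\Lambda$.* Let $W=VM^{-1}\Delta_1G_J$, whose rows are $W_y=s_y(\Delta_1)G_J$. By (E1), (3) and Lemma 5(a),
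$$\|W\|_F^2=O(nB/d).$$
If $y\in\Lambda$, then (E1), (E2) and Lemma 5(a) give
$$\|W_y\|\ge(\gamma/\kappa-\gamma/4)/\kappa\ge\gamma/2 .$$

For each level, draw one CountSketch $\Pi$ with $h=\Theta(knB/(d\gamma^2))$. Apply (S3) to each column of $W$. With a large enough constant in $h$, the matrix $\Pi W$ determines every entry of $W$ within $\gamma/(8\sqrt k)$, and hence every row norm within $\gamma/8$. Decoding costs $\tilde O(n)$.

Call $y$ a *candidate* if its estimated row norm is at least $3\gamma/8$. Every element of $\Lambda$ is a candidate. Every candidate has $\|W_y\|\ge\gamma/4$, so there are $\tilde O(nB/d)$ candidates. Step 1 provides $YG_J$ and $Y'G_J$. For each candidate we can thus test membership in $\Lambda$ exactly, and compute $e_y'$, in $O(dk)$ operations. The cost is $\tilde O(nB)$ per node.

*Step 3: Computing $\Pi W$.* The matrix $\Pi V$ has $\tilde O(nB/d)$ rows, and is computed once per level in $\tilde O(nd)$ operations. We have $\Pi W=(\Pi V)M^{-1}(\Delta_1G_J)$, where $\Delta_1G_J$ is known from Step 1. The order of multiplication depends on the level.

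- If $B\ge d^{3-\omega}$, first form $M^{-1}(\Delta_1G_J)$, in $O(d^2k)$ operations. The level has $\tilde O(d^{\omega-2})$ nodes, so this costs $\tilde O(d^\omega)$ in total.
- If $B<d^{3-\omega}$, precompute $(\Pi V)M^{-1}$ once for the level. This costs $\tilde O(d^\omega+nBd^{\omega-2})=\tilde O(d^\omega+nd)$.

In both cases, the remaining product costs $\tilde O(nB)$ per node. Copying $e$ and finding its maximum cost $O(n)$ per node. Summed over the tree, these costs and those of Step 2 are $\tilde O(nT)=\tilde O(nd)$.

*Step 4: Independence.* The procedure of Section III-A does not involve any CountSketch. The matrices $W$ arising in its run are therefore independent of the matrices $\Pi$. By a union bound, (S3) succeeds on all their columns w.h.p. On that event and (E1)–(E3), induction over the order of execution shows that the implementation finds every $\Lambda$ exactly. It therefore reproduces that run. ∎

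## IV. Optimal Experiment Design Based on the FIM

### A. Weighted A-Optimal Design

**Theorem 8.** *Suppose that the per-path FIMs satisfy (1), that $V\in\mathbb R^{n\times d}$ has rank $d$, and that the link weights are positive. Let $0<\epsilon\le1$. There is a randomized algorithm that, w.h.p., uses*
$$(nd+d^\omega)\cdot\mathrm{poly}(\log n,1/\epsilon)$$
*arithmetic operations and returns coefficients $A_y\ge0$ with the following properties.*

1. *For every design $\phi$ that is positive wherever $A_y>0$,*
$$\sum_lw_lI_{l,l}^{-1}(\phi)\le\sum_{y:A_y>0}\frac{A_y}{\phi_y},$$
*with equality if $n=d$.*
2. *The design $\phi_y=\sqrt{A_y}/\sum_j\sqrt{A_j}$ satisfies*
$$F(\phi)\le\Big(\sum_y\sqrt{A_y}\Big)^2\le(1+\epsilon)F^* .$$
3. *At most $O(d\epsilon^{-2}\log^2n)$ coefficients are nonzero.*

*Proof.* Apply Lemma 4. Run the procedure of Section III for each guess
$$\tau=\kappa^i\|C\|_M,\qquad i=0,1,\dots,\lceil\log_\kappa\sqrt D\rceil+4 .$$
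There are $\tilde O(1)$ guesses, and our choice of $p$ allows a union bound over them. From the root move of each run, form the rows
$$x_y=\frac\tau m\Big(\sum_{t:\,y_t=y}u_t+b_ys_y(\Delta)\Big).$$
Scores are needed only on the support of $b$, so this takes $\tilde O(d^\omega)$ operations. By (4),
$$V^TX=\frac\tau m\Big(\sum_tv_{y_t}u_t+\Delta\Big)=\tau\bar C=C .$$
Thus every run yields a representation. Keep the cheapest, and put $A_y=\|x_y\|^2$.

Property 1 is Lemma 3(a). Property 3 holds because at most $T+|\mathrm{supp}\,b|$ rows are nonzero. The time bound follows from Lemmas 4 and 7.

For Property 2, inequality (5) shows that some guess satisfies $\kappa^4\rho\le\tau\le\kappa^5\rho$. In that run, Lemma 6 at the root gives
$$15m\ge T+\|\Delta\|_M^2\ge2\sqrt T\,\|\Delta\|_M .$$
By Lemma 5(a), (4) and the choice of $T$, the cost of its representation is at most
$$\tau\Big(1+\frac{\sqrt D\,\|\Delta\|_M}{m}\Big)\le\tau\Big(1+\frac{15}{2}\sqrt{\frac DT}\Big)\le\kappa\tau\le\kappa^6\rho .$$
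Lemma 3(b) now gives $(\sum_y\sqrt{A_y})^2\le\kappa^{12}F^*\le e^{\epsilon/2}F^*\le(1+\epsilon)F^*$. The first inequality in Property 2 follows by substituting the design into Property 1. ∎

*Remark:* When $n=d$, the representation is unique. The algorithm then returns exactly the coefficients of Theorem 7 and Corollary 8 of [1], and the design is exactly optimal.

*Remark:* For $n>d$ the design is approximate, and the running time is polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$. We have not optimized this dependence or analyzed rounding errors. The term $nd$ is the size of $V$ as a dense matrix. For very sparse $V$ with $n$ much larger than $d^2$, the method of [10] can be faster.

### B. Application to Loss and Jitter Tomography

*1) Packet Loss Tomography:* Let $\theta_l\in(0,1)$ be the success rate of link $l$. Put $\alpha_y=\prod_{l\in p_y}\theta_l$ and $\Theta=\mathrm{diag}(\theta)$. A probe on $p_y$ has a Bernoulli outcome with mean $\alpha_y$, and $\nabla\alpha_y=\alpha_y\Theta^{-1}a_y$. Hence (1) holds with
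$$v_y=\sqrt{\frac{\alpha_y}{1-\alpha_y}}\;\Theta^{-1}a_y .$$

*2) Delay Jitter Tomography:* Let $\theta_l>0$ be the jitter variance of link $l$. A probe on $p_y$ has law $N(0,a_y^T\theta)$, so (1) holds with
$$v_y=\frac{a_y}{\sqrt2\,a_y^T\theta}.$$

In both cases $V$ is obtained in $O(nd)$ operations by rescaling rows and columns of the measurement matrix, so the two matrices have the same rank. Theorem 8 therefore gives the following.

**Corollary 9.** *In loss or jitter tomography, let the measurement matrix have full column rank. Fix $\theta$ in the range above, positive link weights, and $0<\epsilon\le1$. A probe allocation within a factor $1+\epsilon$ of the weighted A-optimum can be computed, w.h.p., in*
$$(|P||L|+|L|^\omega)\,\mathrm{poly}(\log|P|,1/\epsilon)$$
*arithmetic operations. This count does not depend on $\theta$, on the weights, or on the conditioning of the measurement matrix.*
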